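\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{Lem}{Lemma}
\newenvironment{pf}{\noindent{\bf Proof.}\enspace}{\hfill$\square$\medskip}

\def\1{\mathbf{1}}
\def\Pb{\mathbf{P}}
\def\dd{\,{\rm d}}
\def\T{{\sf T}}
\def\G{{\cal G}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On the choice of the estimator in distribution free goodness-of-fit
tests for perturbed dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a diffusion process with small noise, each regular estimator of the
parameter leads to its own transformation of the residuals into a Wiener
process, and so to its own distribution free test. We describe exactly the
closure of the set of shifts which these transformations produce under local
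alternatives. This gives the power envelope over all estimators, and minimum
distance estimators approach it. Under a Chebyshev condition on the model, the
maximum likelihood estimator is the best choice for the Cram\'er--von Mises test
in exactly one direction of alternatives.
\end{abstract}

\section{Introduction}

We study how the power of an asymptotically distribution free (ADF)
goodness-of-fit test depends on the estimator from which the test is built. The
observations form a diffusion process with small noise, and the null hypothesis
specifies its trend up to a $d$-dimensional parameter.

It is useful to start with independent observations. When a parameter is
estimated, the limit of the empirical process depends on the model and on the
estimator \cite{Du}. The estimator then affects the power of the classical tests,
and an efficient one need not be preferable \cite{DKO}. Khmaladze \cite{Kh81}
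removed the dependence on the model by a linear transformation into a Wiener
process. In this theory the estimator is usually regarded as immaterial. The
limit processes for different estimators are in one-to-one correspondence, so
they generate the same collection of statistics, and one works with the maximum
likelihood estimator (MLE); see \cite[Sections 2.3 and 3.1]{KhK}.

For diffusion processes, ADF tests based on the MLE were obtained in \cite{KK}
and \cite{Ku15}. Ben Abdeddaiem \cite{BA} considered the model
\begin{equation}\label{model}
{\rm d}X_t=S(\vartheta,X_t)\dd t+\varepsilon\dd W_t,\qquad X_0=x_0,\quad
0\le t\le 1,\quad\varepsilon\to0,
\end{equation}
with $d=1$ and a minimum distance estimator (MDE). Here the limit of the residual
process is
$$
U(t)=W_t-\int_0^t h\dd s\int_0^1 g\dd W ,
$$
where $h$ comes from the model and $g$ from the estimator. By solving a Fredholm
equation she found a nonanticipative transformation of $U$ into a Wiener process.
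It reduces to Khmaladze's for the MLE. She regarded the general formula as an
existence result, and advised looking for other tests when the MLE is not
available.

The transformation of \cite{BA} has a feature which, to our knowledge, has not
been examined: it changes with $g$. The same Cram\'er--von Mises functional thus
gives a different test for each estimator, always with the same threshold. So we
ask: {\it which powers can be obtained by changing the estimator, and which
estimator is the best?}

The answer is given in Theorems \ref{T1}, \ref{T3} and \ref{T4}. Suppose that
the trend is perturbed by $\varepsilon f(t)$ along the limit trajectory. The
transformed process then converges to a Wiener process with a drift $V_gf$
(Theorem \ref{T2}). Put
\begin{equation}\label{rho}
\rho(t)=\min_{\xi\in\mathbb R^d}\int_0^t\big(f(s)-h(s)^\T\xi\big)^2\dd s .
\end{equation}
First we show that the $L^2$-closure of the set of all drifts $V_gf$ is
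\begin{equation}\label{Af}
{\cal A}(f)=\Big\{\phi:\ \int_0^t\phi^2\dd s\ge\rho(t)\ \text{ for all }t,\quad
\int_0^1\phi^2\dd s=\rho(1)\Big\}.
\end{equation}
Theorem \ref{T1} solves the same problem for any finite number of alternatives
treated by one estimator. A rank condition then appears, which is void for up to
$d$ alternatives. Next we deduce the power envelope. In particular, the
Cram\'er--von Mises test can be brought arbitrarily close to the largest power
that it has at the given distance from the hypothesis if and only if
\begin{equation}\label{crit}
\frac{\rho(t)}{\rho(1)}\le t+\frac{\sin\pi t}{\pi},\qquad 0\le t\le1 .
\end{equation}
For $d=1$ and under a strict form of \eqref{crit} we find an optimal $g$
explicitly. Finally we suppose that the components of $h$ form a Chebyshev
system; for $d=1$ this means that $h$ has no zeros. We prove that in every
direction but one, whatever the level and the distance, some MDE gives strictly
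more power than the MLE. The gain can be arbitrarily close to $1-\alpha$.

The closest statistical work is that of Caba\~na and Caba\~na \cite{Ca,CC}, who
adapt a test to a given alternative by choosing an isometry freely. In our
problem the isometry is dictated by the estimator, and the difficulty is to find
which ones occur. Inequalities between cumulated energies, as in \eqref{Af}, are
familiar from Robinson's energy delay theorem \cite{Ro} and from interpolation
in nest algebras \cite{La,KMT}. Our proof uses the language of lossless
time-varying systems, as in \cite{DV}. Its main part is an approximation by such
systems in continuous time with a prescribed dimension of the state.

All statements on power concern local alternatives. The MDEs that we use
correspond to the norm of $L^2[0,1]$ and to its perturbations of rank at most
$d$.

\section{Minimum distance estimators}

The hypothesis ${\cal H}_0$ is that $X$ satisfies \eqref{model} for some
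$\vartheta$ in an open, bounded, convex set $\Theta\subset\mathbb R^d$. Let
$x_t=x_t(\vartheta)$ be the solution for $\varepsilon=0$. A dot denotes the
gradient in $\vartheta$ and a prime the derivative in time. Vectors are columns,
$|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the norm of
$L^2=L^2[0,1]$. Operators on $L^2$ act on vector functions componentwise.
Inequalities between symmetric matrices are in the sense of quadratic forms. Put
$$
h(t)=h(\vartheta,t)=\dot S(\vartheta,x_t),\qquad A(t)=\int_0^thh^\T\dd s .
$$
We assume throughout the following.

\smallskip\noindent
${\cal R}.$ {\it The function $S$ is positive on $\bar\Theta\times\mathbb R$, and
its partial derivatives of orders one and two are continuous and bounded.
Different points of $\bar\Theta$ give different trajectories $x(\vartheta)$. For
each $\vartheta\in\Theta$ the components of $h$ are linearly independent on every
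subinterval of $[0,1]$.}
\smallskip

We say that an estimator $\vartheta^*_\varepsilon$ has the {\it kernel}
$g=g(\vartheta,\cdot)$ if, under ${\cal H}_0$,
\begin{equation}\label{kernel}
\varepsilon^{-1}(\vartheta_\varepsilon^*-\vartheta)=\int_0^1g\dd W+o_P(1).
\end{equation}
We call it {\it regular} if $\vartheta\mapsto g(\vartheta,\cdot)$ is continuous in
$L^2$ and, for each $\vartheta$, the kernel belongs to
$$
\G=\Big\{g\in L^2([0,1];\mathbb R^d):\ \int_0^1gh^\T\dd s=I,\quad
\int_t^1gg^\T\dd s>0\ \text{ for }t<1\Big\}.
$$
The kernel of the MLE is $\hat g=A(1)^{-1}h$; see \cite{Ku94}.

For a continuous function $b:[0,1]\to\mathbb R^d$ define the MDE
$$
\vartheta^b_\varepsilon=\argmin_{\vartheta\in\bar\Theta}\|X-x(\vartheta)\|_b,
\qquad \|y\|_b^2=\|y\|^2+\Big|\int_0^1b\,y\dd t\Big|^2 .
$$
The estimator of \cite{BA} corresponds to $b=0$.

\begin{Lem}\label{Lmde}
The estimator $\vartheta^0_\varepsilon$ is regular. For each fixed $\vartheta$,
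the kernels of the regular estimators $\vartheta_\varepsilon^b$ are dense in
$\G$.
\end{Lem}

\begin{pf}
Write $S_t=S(\vartheta,x_t)$. We use the standard relations
\cite[Section 3.3]{Ku94}
$$
\frac{X_t-x_t}{\varepsilon}\longrightarrow S_t\int_0^t\frac{{\rm d}W_s}{S_s},
\qquad \dot x_t=S_t\int_0^t\frac{h(s)}{S_s}\dd s ,
$$
where the convergence is uniform in $t$, in probability. By the second relation
the components of $\dot x$ are linearly independent on every interval. Put
$$
{\cal D}y(t)=\frac1{S_t}\int_t^1S_s\,y(s)\dd s,\qquad
N=\int_0^1\dot x\,b^\T\dd t,\qquad y_b=\dot x+Nb ,
$$
$$
J_b=\int_0^1\dot x\dot x^\T\dd t+NN^\T=\int_0^1y_b\,\dot x^\T\dd t
=\int_0^1({\cal D}y_b)\,h^\T\dd t>0 .
$$
The estimator is consistent, because
$\|x(\vartheta^b_\varepsilon)-x(\vartheta)\|_b\le2\|X-x(\vartheta)\|_b$. With
probability tending to one it therefore solves
$\int_0^1y_b(\theta,t)(X_t-x_t(\theta))\dd t=0$. Taylor's formula and Fubini's
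theorem give \eqref{kernel} with $g_b=J_b^{-1}{\cal D}y_b$. This kernel is
continuous in $\vartheta$ and $\int_0^1 g_bh^\T\dd t=I$. It belongs to $\G$ if the
components of $y_b$ are independent on every $[t,1]$, which is so for $b=0$.

Now fix $\vartheta$ and $g\in\G$. The bounded operator ${\cal D}$ has an
injective adjoint, hence a dense range. So ${\cal D}b_0$ can be made as close to
$g$ as we wish, with the $i$-th component of $b_0$ equal to a polynomial plus a
nonzero multiple of $(1-t)^{1/(i+1)}$. Take $b=\lambda b_0$, $\lambda>0$.
Suppose that, at some value of the parameter, $a^\T y_b=0$ on $[t,1]$. Since
$\dot x$ is of class $C^1$, we get first $N^\T a=0$ and then $a=0$. Thus
$\vartheta^b_\varepsilon$ is regular. As $\lambda\to\infty$,
$$
g_b\longrightarrow\Big(\int_0^1({\cal D}b_0)\,h^\T\dd t\Big)^{-1}{\cal D}b_0 ,
$$
and the right side tends to $g$ as ${\cal D}b_0\to g$.
\end{pf}

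\section{Basic statistic}

Let $F$ be a bounded Lipschitz function. The local alternative ${\cal H}_F$ is
$$
{\rm d}X_t=\big[S(\vartheta,X_t)+\varepsilon F(X_t)\big]\dd t+\varepsilon\dd W_t .
$$
Its {\it direction} is $f(t)=F(x_t)$. Since $x_t'>0$, every Lipschitz function
$f$ occurs. The results on the limit processes will hold for all $f\in L^2$. We
work with the residual process
$$
U_\varepsilon(t)=\frac1\varepsilon\Big(X_t-x_0-\int_0^t
S(\vartheta^*_\varepsilon,X_s)\dd s\Big).
$$
Put $Y_t=W_t+\int_0^tf\dd s$ and
$\xi_\varepsilon=\varepsilon^{-1}(\vartheta^*_\varepsilon-\vartheta)$.

\begin{Lem}\label{LU}
For a regular estimator we have, under ${\cal H}_F$,
\begin{equation}\label{Ueps}
U_\varepsilon(t)=Y_t-\int_0^th^\T\xi_\varepsilon\dd s+\int_0^t\eta_\varepsilon\dd s,
\end{equation}
where $\sup_t|\eta_\varepsilon(t)|\to0$ and $\xi_\varepsilon\to\int_0^1g\dd Y$ in
probability.
\end{Lem}

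\begin{pf}
As $F$ is bounded, the likelihood ratios of ${\cal H}_F$ to ${\cal H}_0$ have
bounded second moments. By contiguity, \eqref{kernel} holds under ${\cal H}_F$
with $W_t$ replaced by $W_t+\int_0^tF(X_s)\dd s$. Gronwall's lemma gives
$\sup_t|X_t-x_t|=O_P(\varepsilon)$, whence the limit of $\xi_\varepsilon$.
Finally,
$$
\eta_\varepsilon(t)=F(X_t)-F(x_t)+h(t)^\T\xi_\varepsilon
-\varepsilon^{-1}\big[S(\vartheta^*_\varepsilon,X_t)-S(\vartheta,X_t)\big]
$$
is uniformly $O_P(\varepsilon)$ by Taylor's formula.
\end{pf}

Hence $U_\varepsilon$ converges to
\begin{equation}\label{U}
U(t)=Y_t-\int_0^th^\T\dd s\int_0^1g\dd Y .
\end{equation}
For $d=1$ and $f=0$ this is the process of \cite{BA}, where a constant factor is
moved from $g$ to $h$ so that $\|g\|=1$.

\section{Linear transformation}

We first write the transformation of \eqref{U} as a product of two factors, only
one of which depends on the estimator.

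Let $\Gamma:(0,1)\to\mathbb R^d$ be such that
$B(t)=\int_t^1\Gamma\Gamma^\T\dd s$ is finite and positive definite for $0<t<1$.
For $v\in L^2$ put
$$
n_v(t)=\int_t^1\Gamma v\dd s,\qquad K_\Gamma v=v-\Gamma^\T B^{-1}n_v .
$$
This is Khmaladze's operator, except that $\Gamma$ need not be square integrable
at zero. The next lemma is essentially known (see \cite{Kh81,HHM}). We prove it
in the form that we need.

\begin{Lem}\label{LK}
For $0<t<1$,
\begin{equation}\label{tail}
\int_t^1(K_\Gamma v)^2\dd s=\int_t^1v^2\dd s-n_v(t)^\T B(t)^{-1}n_v(t).
\end{equation}
If $B(t)^{-1}\to0$ as $t\to0$, then $K_\Gamma$ is unitary. If $\Gamma$ is square
integrable, then $K_\Gamma$ vanishes on the components of $\Gamma$ and maps their
orthogonal complement isometrically onto $L^2$.
\end{Lem}

\begin{pf}
The quantity $n_v^\T B^{-1}n_v$ is the squared norm of the projection of $v$ on
the components of $\Gamma\1_{[t,1]}$. So it tends to zero as $t\to1$. Its
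derivative is $(K_\Gamma v)^2-v^2$, and \eqref{tail} follows.

Let $t\to0$. In the first case this quantity tends to zero when $v$ vanishes near
zero, and by density for all $v$. In the second case it tends to the squared norm
of the projection on the components of $\Gamma$. It remains to show that the
range is dense. If $y\in L^2$ has compact support in $(0,1)$, put
$\mu(t)=-\int_0^tB^{-1}\Gamma y\dd s$ and $v=y+\Gamma^\T\mu\in L^2$. Then
$(B\mu)'=-\Gamma v$, so $n_v=B\mu$ and $K_\Gamma v=y$.
\end{pf}

Reversing time and taking $\Gamma=h$, we obtain the operator of recursive
residuals \cite{BDE},
$$
Rv(t)=v(t)-h(t)^\T A(t)^{-1}\int_0^thv\dd s .
$$
By Lemma \ref{LK}, $Rh=0$, $RR^*=I$ and $\int_0^t(Rf)^2\dd s=\rho(t)$, with $\rho$
as in \eqref{rho}.

For $g\in\G$ put $Q(t)=\int_t^1gh^\T\dd s$ and
\begin{equation}\label{V}
\Gamma=A^{-1}h+Rg=g+QA^{-1}h,\qquad V_g=K_\Gamma R .
\end{equation}
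Differentiation in $t$ verifies that
\begin{equation}\label{Bn}
B(t)=\int_t^1gg^\T\dd s+QA^{-1}Q^\T,\qquad
n_{Rv}(t)=\int_t^1gv\dd s-QA^{-1}\int_0^thv\dd s .
\end{equation}
Thus $B(t)>0$. As $t\to0$ we have $Q\to I$ and $A\to0$, so $B^{-1}\to0$ and
$K_\Gamma$ is unitary. Consequently $V_gV_g^*=I$, $V_gh=0$, and \eqref{tail}
becomes
\begin{equation}\label{energy}
\int_0^t(V_gv)^2\dd s=\int_0^t(Rv)^2\dd s+n_{Rv}(t)^\T B(t)^{-1}n_{Rv}(t).
\end{equation}

Conversely, let $\Gamma-A^{-1}h$ be square integrable and let $B(t)>0$ for
$0<t<1$. Then $\Gamma$ is obtained by \eqref{V} from the kernel
\begin{equation}\label{inverse}
g=A(1)^{-1}h+R^*(\Gamma-A^{-1}h)\in\G .
\end{equation}
Indeed, $Rg=\Gamma-A^{-1}h$ and $\int_0^1gh^\T\dd s=I$. If $a^\T g=0$ on $[t,1]$,
then $a^\T\Gamma=0$ there by \eqref{V}, so $a=0$.

Define, taking a continuous version,
$$
w_g(t)=\int_0^1V_g^*\1_{[0,t]}\dd U=\int_0^1V_g^*\1_{[0,t]}\dd Y .
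$$

\begin{Lem}\label{Linn}
The process $w_g(t)-\int_0^tV_gf\dd s$ is a Wiener process. The processes $w_g$
and $U$ generate the same completed filtration, and on $(0,1)$
\begin{equation}\label{L}
{\rm d}w_g={\rm d}U+\Big[\Gamma^\T B^{-1}\int_0^tg\dd U+
\big(\Gamma^\T B^{-1}Q-h^\T\big)A^{-1}\int_0^th\dd U\Big]\dd t .
\end{equation}
The operators $V_g$ and $V_g^*$ are strongly continuous functions of the pair
$(\vartheta,g)$.
\end{Lem}

\begin{pf}
The first claim holds because $V_g^*$ is an isometry. Put
$Pv=v-h^\T\int_0^1gv\dd s$. After integration over a compact subinterval, each
side of \eqref{L} is the integral of a deterministic function with respect to
$Y$. To compare these functions we replace ${\rm d}Y$ by $v\dd t$, and so
${\rm d}U$ by $Pv\dd t$. The resulting equality follows from $V_gv=V_gPv$,
$\int_0^1gPv\dd s=0$ and \eqref{Bn}.

By \eqref{energy}, $V_gv=0$ on $[0,t]$ if and only if $v=h^\T\xi$ there for some
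$\xi$ and $n_{Rv}(t)=0$. For such $v$ we have $n_{Rv}(t)=\int_0^1gv\dd s-\xi$. So
the condition is that $Pv=0$ on $[0,t]$. Therefore the integrands of $w_g(s)$,
$s\le t$, and of $U(s)$, $s\le t$, span the same closed subspace of $L^2$, and
the filtrations coincide.

Let $(\vartheta_j,g_j)\to(\vartheta,g)$, and denote the operators by $V_j$ and
$V$. The explicit formulas show that $V_jv\to Vv$ in $L^2$ on compact
subintervals of $(0,1)$. As $\|V_j\|\le1$, both $V_j$ and $V_j^*$ converge
weakly. The norm $\|V_jv\|$ is the distance from $v$ to the span of the
components of $h(\vartheta_j,\cdot)$, so it tends to $\|Vv\|$. Also
$\|V_j^*v\|=\|V^*v\|$. Hence both convergences are strong.
\end{pf}

Thus $w_g$ is the innovation process of $U$ under ${\cal H}_0$. For $d=1$, with
$G=\int_t^1g^2\dd s$, the bracket in \eqref{L} equals
$$
\frac{(Qg-Gh)\int_0^th\dd U+(Ag+Qh)\int_0^tg\dd U}{Q^2+AG}.
$$
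This is the transformation of \cite[Theorem 1]{BA}, after cancellation of a
factor common to the polynomials $\varphi_1,\psi_2,\varphi_2$ of that paper.

We come to the main result. The value $\vartheta$ is fixed.

\begin{theorem}\label{T1}
Let $m\ge1$ and $f,\phi\in L^2([0,1];\mathbb R^m)$. Put $u=Rf$ and
$$
E(t)=\int_0^t\big(\phi\phi^\T-uu^\T\big)\dd s .
$$
The following statements are equivalent.
\begin{enumerate}
\item[(i)] $V_{g_j}f\to\phi$ in $L^2$ for some sequence $g_j\in\G$.
\item[(ii)] The same holds with kernels $g_j$ of regular MDEs.
\item[(iii)] $E(1)=0$, $E(t)\ge0$ for all $t$, and the $m\times(m+1)$ matrix
$\big[E(t),\,u(t)-\phi(t)\big]$ has rank at most $d$ for almost all $t$.
\end{enumerate}
In particular, for $m=1$ the closure of $\{V_gf:g\in\G\}$ is the set \eqref{Af}.
\end{theorem}

\begin{pf}
Statements (i) and (ii) are equivalent by Lemmas \ref{Lmde} and \ref{Linn}. Step 1
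shows that (i) implies (iii). The other steps prove the converse.

\textbf{\textit{Step 1:}} Let $\phi=V_gf$ and $n(t)=\int_t^1\Gamma u^\T\dd s$, a
$d\times m$ matrix. By polarization of \eqref{energy} and by the definition of
$K_\Gamma$,
$$
E=n^\T B^{-1}n,\qquad u-\phi=n^\T B^{-1}\Gamma .
$$
All columns of $[E,u-\phi]$ lie in the range of $n^\T$, and $E(1)=0$ because
$K_\Gamma$ is unitary. So (iii) holds. It is preserved under $L^2$-limits: the
matrices $E$ converge uniformly, a subsequence of the functions $\phi$ converges
almost everywhere, and the rank cannot increase in the limit.

\textbf{\textit{Step 2:}} An {\it arc} on an interval $[t_1,t_2]$ consists of an
absolutely continuous $d\times m$ matrix function $Z$, bounded measurable
functions $k\in\mathbb R^d$ and $p,q\in\mathbb R^m$, and a bounded measurable
skew-symmetric $d\times d$ matrix function $\Omega$, such that
\begin{equation}\label{arc}
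p-q=Z^\T k,\qquad Z'=\Omega Z-\tfrac12\,k\,(p+q)^\T .
\end{equation}
These equations imply
\begin{equation}\label{balance}
(Z^\T Z)'=qq^\T-pp^\T .
\end{equation}
We say that the arc {\it joins} the values of $Z^\T Z$ at $t_1$ and $t_2$. Its
{\it cost} is $\int_{t_1}^{t_2}(|p|^2+|q|^2)\dd s$.

For a constant orthogonal matrix $O$ we may replace $(Z,k,\Omega)$ by
$(OZ,Ok,O\Omega O^\T)$ without changing $p$ and $q$. Two $d\times m$ matrices
with the same $Z^\T Z$ differ by such a factor. Hence arcs on adjacent intervals
can be concatenated whenever their values of $Z^\T Z$ agree at the common point.

\begin{Lem}\label{Lreal}
Let an arc on $[t_1,t_2]\subset(0,1)$ join $0$ to $0$, and extend $p$ and $q$ by
zero. Then $K_\Gamma p=q$ for the function $\Gamma$ of some $g\in\G$.
\end{Lem}

\begin{pf}
Outside $[t_1,t_2]$ put $\Gamma=A^{-1}h$. Then $B(t)=A(t)^{-1}-A(1)^{-1}>0$ for
$t_2\le t<1$. On $[t_1,t_2]$ put $\Gamma=\Psi k$, where the invertible matrix
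$\Psi$ solves
$$
\Psi'=-\Psi\big(\Omega+\tfrac12kk^\T\big),\qquad\Psi(t_2)=B(t_2)^{1/2}.
$$
By \eqref{arc}, $Z'=(\Omega+\frac12kk^\T)Z-kp^\T$. Therefore
$(\Psi\Psi^\T)'=-\Gamma\Gamma^\T$ and $(\Psi Z)'=-\Gamma p^\T$. It follows that
$B=\Psi\Psi^\T$ on $[t_1,t_2]$, and that $n(t)=\int_t^1\Gamma p^\T\dd s$ equals
$\Psi Z$ on this interval and zero elsewhere. So $n^\T B^{-1}\Gamma=p-q$ on
$(0,1)$. The kernel is given by \eqref{inverse}.
\end{pf}

For this kernel, since $K_\Gamma$ is unitary,
\begin{equation}\label{error}
\|V_gf-\phi\|\le\|u-p\|+\|q-\phi\| .
\end{equation}
So we need an arc from $0$ to $0$ with $(p,q)$ close to $(u,\phi)$.

\textbf{\textit{Step 3:}} The rank of $E(t)$ may change on a complicated set. The
next lemma allows us to cross such a set. It is essential that its bound is
linear.

\begin{Lem}\label{Ljoin}
On any interval, two $m\times m$ matrices $E_0,E_1\ge0$ of rank at most $d$ can
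be joined by an arc of cost at most $\sqrt{8d}\;|E_1-E_0|$.
\end{Lem}

\begin{pf}
Write $E_i=Z_i^\T Z_i$ with $d\times m$ matrices $Z_i$. By the polar
decomposition we can multiply $Z_0$ on the left by an orthogonal matrix so that
$Z_0Z_1^\T$ is symmetric and nonnegative. Put $\bar Z=(Z_0+Z_1)/2$ and
$D=Z_1-Z_0$, with rows $\bar z_i^\T$ and $\delta_i^\T$. After a common
orthogonal transformation, $\bar Z\bar Z^\T$ is diagonal. We have
$$
4|\bar z_i|^2-|\delta_i|^2=4\,(Z_0Z_1^\T)_{ii}\ge0 .
$$
Moreover $E_1-E_0=\bar Z^\T D+D^\T\bar Z$, and
$D\bar Z^\T=\frac12(Z_1Z_1^\T-Z_0Z_0^\T)$ is symmetric. Hence
\begin{equation}\label{frob}
|E_1-E_0|^2=2\,{\rm tr}\big(\bar Z\bar Z^\T DD^\T\big)
+2\,{\rm tr}\big((D\bar Z^\T)^2\big)\ge2\sum_{i=1}^d|\bar z_i|^2|\delta_i|^2 .
\end{equation}

Divide the interval into $d$ parts of length $\ell$. On the $i$-th part move the
$i$-th row $z^\T$ of $Z$ linearly from its value in $Z_0$ to its value in $Z_1$,
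and keep the other rows fixed. Take $\Omega=0$. If $\delta_i=0$, take $k,p,q$
equal to zero. Otherwise let $k$ be $\kappa$ times the $i$-th basis vector, and
$$
p=\frac\kappa2z-\frac{z'}\kappa,\qquad q=-\frac\kappa2z-\frac{z'}\kappa,\qquad
\kappa^2=\frac{|\delta_i|}{\ell\,|\bar z_i|}.
$$
Then \eqref{arc} holds. Since $|z|\le2|\bar z_i|$, this part costs at most
$$
2\kappa^2\ell\,|\bar z_i|^2+\frac{2|\delta_i|^2}{\kappa^2\ell}
=4\,|\bar z_i|\,|\delta_i| .
$$
Summation, the Cauchy--Schwarz inequality and \eqref{frob} give the bound.
\end{pf}

\textbf{\textit{Step 4:}} From now on we assume (iii). By continuity,
$\rank E(t)\le d$ for all $t$.

\begin{Lem}\label{Lloc}
For almost every $t\in(0,1)$ there are arcs on $[t,t+\ell]$ which join $E(t)$ to
$E(t+\ell)$ and satisfy, as $\ell\to0$,
$$
\int_t^{t+\ell}\big(|p-u|^2+|q-\phi|^2\big)\dd s=o(\ell).
$$
\end{Lem}

\begin{pf}
Let $t$ be an $L^2$-Lebesgue point of $(u,\phi)$ at which the rank condition
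holds, and denote the values there by $u_0,\phi_0$. Then
$E'(t)=\phi_0\phi_0^\T-u_0u_0^\T$. For $a\in\ker E(t)$ the function $a^\T Ea$ has
a minimum at $t$, so $(a^\T\phi_0)^2=(a^\T u_0)^2$. Thus $\ker E(t)$ lies in the
union of the two subspaces $(u_0\pm\phi_0)^\perp$, and hence in one of them. In
other words, $u_0-\sigma\phi_0$ is in the range of $E(t)$ for $\sigma=1$ or for
$\sigma=-1$.

We take $\sigma=1$ if possible. Otherwise the rank condition gives
$\rank E(t)\le d-1$. So we can write
$$
E(t)=Z_0^\T Z_0,\qquad u_0-\sigma\phi_0=Z_0^\T k_0,
$$
where $Z_0$ has $d$ rows if $\sigma=1$ and $d-1$ rows (possibly none) if
$\sigma=-1$. On $[t+\ell^2,t+\ell-\ell^2]$ let $\tilde Z$ solve
$$
\tilde Z'=-\sigma k_0\phi_0^\T-\tfrac12k_0k_0^\T\tilde Z,\qquad
\tilde Z(t+\ell^2)=Z_0,
$$
and put $q=\phi_0$ and $p=\sigma\phi_0+\tilde Z^\T k_0=u_0+O(\ell)$. If
$\sigma=1$, then \eqref{arc} holds with $Z=\tilde Z$, $k=k_0$, $\Omega=0$. If
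$\sigma=-1$, substitution shows that it holds with
$$
Z=\begin{pmatrix}\tilde Z\\-2\ell\,\phi_0^\T\end{pmatrix},\qquad
k=\begin{pmatrix}k_0\\1/\ell\end{pmatrix},\qquad
\Omega=\frac1{2\ell}\begin{pmatrix}0&-k_0\\k_0^\T&0\end{pmatrix}.
$$
In both cases the arc starts at $E(t)+O(\ell^2)$. By \eqref{balance} it ends at
$$
E(t)+\ell E'(t)+O(\ell^2)=E(t+\ell)+o(\ell).
$$
On the two remaining intervals of length $\ell^2$ we connect it to $E(t)$ and to
$E(t+\ell)$ by Lemma \ref{Ljoin}, at cost $o(\ell)$. The estimate now follows
because $t$ is a Lebesgue point.
\end{pf}

\textbf{\textit{Step 5:}} Fix $\eta>0$. The intervals $[t,t+\ell]\subset(0,1)$ for
which the integral in Lemma \ref{Lloc} is at most $\eta\ell$ form a Vitali cover
of almost all of $(0,1)$. Choose finitely many disjoint ones such that the
integral of $|u|^2+|\phi|^2$ over their complement is at most $\eta$. On each
complementary interval, with ends $t_1<t_2$, join $E(t_1)$ to $E(t_2)$ by Lemma
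\ref{Ljoin}. Since
$$
|E(t_2)-E(t_1)|\le\int_{t_1}^{t_2}\big(|u|^2+|\phi|^2\big)\dd s,
$$
these arcs cost at most $\sqrt{8d}\,\eta$ in total. On the first and the last
complementary intervals we use only the inner halves, and put $p=q=0$ on the
outer ones.

As $E(0)=E(1)=0$, concatenation gives an arc from $0$ to $0$ on a compact
subinterval of $(0,1)$, with
$$
\|p-u\|^2+\|q-\phi\|^2\le\big(3+2\sqrt{8d}\big)\eta .
$$
By \eqref{error}, statement (i) follows.
\end{pf}

\textbf{Remark.} The rank condition is void for $m\le d$, and it is a real
restriction for $m>d$. For example, let $f$ vanish on $[0,\tau]$, let $\phi$
vanish on $[\tau,1]$, and let $\int_0^1uu^\T\dd s=\int_0^1\phi\phi^\T\dd s=I$.
Then $E\ge0$ and $E(\tau)=I$. So $\phi$ can be approached if and only if $m\le d$.
In this sense each estimated parameter allows us to control one direction.

\section{Test}

Let $\vartheta^*_\varepsilon$ be a regular estimator. Write $V_\theta$ for the
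operator \eqref{V} built from $h(\theta,\cdot)$ and $g(\theta,\cdot)$. An
estimator cannot be substituted directly into a stochastic integral, so we use
Le Cam's discretization. Let $\bar\vartheta_\varepsilon$ be a point of the finite
set $\Theta\cap\varepsilon\mathbb Z^d$ nearest to $\vartheta^*_\varepsilon$. Put
$$
W_\varepsilon(t)=\int_0^1V_\theta^*\1_{[0,t]}\dd U_\varepsilon
\Big|_{\theta=\bar\vartheta_\varepsilon},\qquad
\Delta_\varepsilon=\int_0^1W_\varepsilon(t)^2\dd t .
$$
For each $\theta$ the integrand is deterministic, and
$U_\varepsilon-X/\varepsilon$ has a bounded derivative, so the integral is well
defined. Fix $\alpha\in(0,1)$. With a Wiener process $w$, put
$$
\beta(\phi)=\Pb\Big\{\int_0^1\Big(w_t+\int_0^t\phi\dd s\Big)^2\dd t>c_\alpha\Big\},
$$
where $c_\alpha$ is defined by $\beta(0)=\alpha$.

\begin{theorem}\label{T2}
Under ${\cal H}_F$, $\sup_t|W_\varepsilon(t)-w_g(t)|\to0$ in probability. Hence
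the test $\1_{\{\Delta_\varepsilon>c_\alpha\}}$ is ADF, has asymptotic size
$\alpha$, and has limit power $\beta(V_gf)$.
\end{theorem}

\begin{pf}
Put $M_\theta(t)=\int_0^1V_\theta^*\1_{[0,t]}\dd W$. By \eqref{Ueps},
$$
W_\varepsilon(t)=M_{\bar\vartheta_\varepsilon}(t)+\int_0^t
V_{\bar\vartheta_\varepsilon}\big(f-h^\T\xi_\varepsilon+\eta_\varepsilon\big)\dd s .
$$
The integrand tends to $V_\vartheta f$ in $L^2$, in probability. This follows from
Lemmas \ref{LU} and \ref{Linn}, since $V_\vartheta h=0$ and $\|V_\theta\|\le1$.

Each $M_\theta$ is a Wiener process. For deterministic
$\theta_\varepsilon\to\vartheta$ the differences
$M_{\theta_\varepsilon}-M_\vartheta$ are therefore tight in $C[0,1]$. By Lemma
\ref{Linn} they tend to zero at each $t$, hence uniformly, in probability.
Finally, $\bar\vartheta_\varepsilon-\vartheta=O_P(\varepsilon)$, and a ball of
radius $C\varepsilon$ contains a bounded number of grid points. So the same
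convergence holds with $\bar\vartheta_\varepsilon$ in place of
$\theta_\varepsilon$.
\end{pf}

This proof uses only that $\xi_\varepsilon=O_P(1)$. Thus the estimator acts on the
test through the transformation attached to it. Once $V_\theta$ is chosen, it may
be applied to the residuals of any estimator of rate $\varepsilon$, as is well
known for Khmaladze's transformation.

To compare powers we need a representation of $\beta$. Put
$$
\mu_j=\big(j-\tfrac12\big)^2\pi^2,\qquad e_j(t)=\sqrt2\cos\big(\sqrt{\mu_j}\,t\big),
\qquad j\ge1 .
$$
The operators $P_s$ defined by $P_se_j=e^{-\mu_js}e_j$ form the heat semigroup on
$[0,1]$ with reflection at $0$ and absorption at $1$. For $s>0$ their kernels are
strictly positive on $(0,1)^2$. Property (a) below is of the type found by
Neuhaus \cite{Ne}.

\begin{Lem}\label{Lpow}
For $\phi,\psi\in L^2$ there is a nonzero finite measure $\nu$ on $(0,\infty)$
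such that $\Lambda=\Lambda_{\phi,\psi}=\int P_s\,\nu({\rm d}s)$ satisfies
\begin{equation}\label{heat}
\beta(\psi)-\beta(\phi)=\langle\Lambda\psi,\psi\rangle-\langle\Lambda\phi,\phi\rangle .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] if $\|\phi\|\le r$, then $\alpha\le\beta(\phi)\le\beta(re_1)$, and the
upper bound is attained only at $\phi=\pm re_1$;
\item[(b)] $\beta(|\phi|)>\beta(\phi)$, unless $\phi\ge0$ a.e. or $\phi\le0$ a.e.;
\item[(c)] $\beta$ is differentiable, with gradient $2\Lambda_{\phi,\phi}\phi$, and
it is continuous along weakly convergent sequences.
\end{enumerate}
\end{Lem}

\begin{pf}
Put $a_j=\langle\phi,e_j\rangle^2$. By the Karhunen--Lo\`eve expansion, the
integral in the definition of $\beta(\phi)$ has the law ${\cal L}_a$ of
$\sum_j(\zeta_j+\sqrt{a_j})^2/\mu_j$, with independent standard normal $\zeta_j$.
This law has no atoms. Its Laplace transform at $z$ is that of ${\cal L}_0$
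multiplied by $\exp\{-\sum_ja_jz/(\mu_j+2z)\}$. So, in the convolution algebra of
finite signed measures,
$$
{\cal L}_a={\cal L}_0*\exp\Big\{\tfrac12\sum_ja_j({\cal E}_j-\delta_0)\Big\},
$$
where ${\cal E}_j$ is the exponential law with rate $\mu_j/2$ and $\delta_0$ is the
unit mass at zero. In particular ${\cal L}_a$ is a smooth function of
$a\in\ell^1$ in total variation, and ${\cal L}_a[0,c_\alpha)>0$.

Let $\tilde a_j=\langle\psi,e_j\rangle^2$ and $a(\tau)=(1-\tau)a+\tau\tilde a$.
Then
$$
\frac{\rm d}{{\rm d}\tau}\,{\cal L}_{a(\tau)}(c_\alpha,\infty)
=\frac12\sum_j(\tilde a_j-a_j)\int_0^{c_\alpha}e^{-\mu_j(c_\alpha-x)/2}\,
{\cal L}_{a(\tau)}({\rm d}x).
$$
Integration over $\tau$ gives \eqref{heat}. Here $\nu$ is the image under
$x\mapsto(c_\alpha-x)/2$ of the measure $\frac12\int_0^1{\cal L}_{a(\tau)}\dd\tau$
restricted to $[0,c_\alpha)$.

The eigenvalues of $\Lambda$ are positive and strictly decreasing in $j$, which
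gives (a). For $\psi=|\phi|$ the right side of \eqref{heat} is
$4\langle\Lambda\phi^+,\phi^-\rangle$, which gives (b). As $\psi\to\phi$ we have
$\Lambda_{\phi,\psi}\to\Lambda_{\phi,\phi}$ in norm, which gives the gradient.
Weak convergence of the drifts implies uniform convergence of their integrals,
and the last claim follows since ${\cal L}_a$ has no atoms.
\end{pf}

In the next theorem $f$ is scalar, $u=Rf$, and $r=\rho(1)^{1/2}>0$ is the distance
from $f$ to the span of the components of $h$. By Lemmas \ref{Lmde} and
\ref{Linn}, each supremum or infimum over $\G$ is unchanged if only kernels of
regular MDEs are allowed.

\begin{theorem}\label{T3}
\begin{enumerate}
\item[(a)] We have
$$
\sup_{g\in\G}\beta(V_gf)=\sup_{\phi\in{\cal A}(f)}\beta(\phi)\le\beta(re_1),
\qquad\inf_{g\in\G}\beta(V_gf)=\alpha .
$$
The supremum equals $\beta(re_1)$ if and only if \eqref{crit} holds.
\item[(b)] Let $\hat\rho$ be the least concave majorant of $\rho$. Then
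$$
\sup_{g\in\G}\,\max_t\Big|\int_0^tV_gf\dd s\Big|
=\sup_{g\in\G}\int_0^1V_gf\dd s=\int_0^1\sqrt{\hat\rho\,'(t)}\dd t .
$$
\item[(c)] Let $d=1$, $h(0)>0$, $u(1)\ne0$, let $f$ be Lipschitz, and let
\eqref{crit} be strict on $(0,1)$. Put $E(t)=r^2(t+\pi^{-1}\sin\pi t)-\rho(t)$,
$$
B(t)=\frac1{h(0)^2\,t}\exp\int_0^t\Big(\frac1s-\frac{(u+re_1)^2}{E}\Big)\dd s,
\qquad\Gamma=(u+re_1)\sqrt{\frac BE}.
$$
Then the kernel
$$
g(t)=\Gamma(t)-h(t)\int_t^1\frac{\Gamma h}{A}\dd s
$$
belongs to $\G$ and satisfies $V_gf=-re_1$. So it attains the power $\beta(re_1)$
at every level $\alpha$.
\end{enumerate}
\end{theorem}

\begin{pf}
(a) The equality of the suprema follows from Theorem \ref{T1}, and the bound from
Lemma \ref{Lpow}(a). The functions $u(t)\,{\rm sign}\sin(j\pi t)$ belong to
${\cal A}(f)$ and tend weakly to zero, so the infimum is $\alpha$.

Since $\int_0^te_1^2\dd s=t+\pi^{-1}\sin\pi t$, condition \eqref{crit} says that
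$re_1\in{\cal A}(f)$. So it is sufficient. Conversely, let $\phi_j\in{\cal A}(f)$
and $\beta(\phi_j)\to\beta(re_1)$. By Lemma \ref{Lpow}, a subsequence converges
weakly to $re_1$ or to $-re_1$. All norms equal $r$, so it converges strongly. As
${\cal A}(f)$ is closed, \eqref{crit} holds.

(b) The function $\sqrt{\hat\rho\,'}$ belongs to ${\cal A}(f)$, which gives the
lower bound. For $\phi\in{\cal A}(f)$ let $y$ be the decreasing rearrangement of
$\phi^2$. The function $\int_0^ty\dd s$ is a concave majorant of $\rho$. So it is
at least $\hat\rho(t)$, with equality at $t=1$. The Hardy--Littlewood--P\'olya
majorization inequality, applied to the square root, gives
$$
\int_0^1|\phi|\dd t=\int_0^1\sqrt y\dd t\le\int_0^1\sqrt{\hat\rho\,'}\dd t .
$$

(c) The function $f/h$ is Lipschitz near zero, so $u(t)=O(t)$ there. Hence
$(u+re_1)^2/E=1/t+O(1)$, the function $B$ is well defined, and
$$
\Gamma(t)=\frac1{h(0)\,t}+O(1)=\frac{h(t)}{A(t)}+O(1),\qquad t\to0 .
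$$
As $t\to1$ we have $(u+re_1)^2/E\sim1/(1-t)$, because $e_1(1)=0\ne u(1)$. Thus
$B(1)=0$. Since $B'=-\Gamma^2$, we get $B(t)=\int_t^1\Gamma^2\dd s$. So
\eqref{inverse} defines a kernel in $\G$. It has the stated form, because
$R^*v=v-h\int_t^1vh/A\dd s$. Finally, $E'=r^2e_1^2-u^2$ gives
$$
\big(\sqrt{EB}\big)'=\tfrac12\sqrt{B/E}\,\big[E'-(u+re_1)^2\big]=-\Gamma u .
$$
Therefore $n_u=\sqrt{EB}$ and $V_gf=u-\Gamma\sqrt{E/B}=-re_1$.
\end{pf}

Part (b) gives the supremum of the shifts available to the Kolmogorov--Smirnov
statistic. It also shows that the test $\1_{\{W_\varepsilon(1)>z_\alpha\}}$ has the
power envelope $\Phi\big(\int_0^1\sqrt{\hat\rho\,'}\dd t-z_\alpha\big)$, where
$\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$.
By the Cauchy--Schwarz inequality, this equals the Neyman--Pearson bound
$\Phi(r-z_\alpha)$ exactly when $\rho(t)\le r^2t$ for all $t$.

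\medskip
\textbf{Remark.} The true value of $\vartheta$ is not needed to choose the
estimator. Fix $F$, a compact set $\mathbb K\subset\Theta$ and $\eta>0$. Let
$f_\vartheta=F(x(\vartheta))$, and let $\phi_\vartheta\in{\cal A}(f_\vartheta)$ be
continuous in $\vartheta\in\mathbb K$. Then one test has a limit drift within
$\eta$ of $\phi_\vartheta$ for every $\vartheta\in\mathbb K$.

Indeed, by Theorem \ref{T1} and Lemma \ref{Linn}, each point of $\mathbb K$ has a
neighbourhood in $\mathbb K$ on which a single regular MDE has this property. So
we can partition $\mathbb R^d$ into small cubes $\prod_i[a_i,a_i+\ell)$ and assign
a suitable $b$ to each cube, with $b=0$ for those that miss $\mathbb K$. We use the
function $b$ of the cube containing
$\vartheta^0_\varepsilon+\sqrt\varepsilon\,(1,\dots,1)^\T$. With probability
tending to one this is the cube containing $\vartheta$, even if $\vartheta$ lies
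on a face. Hence Theorem \ref{T2} applies at every $\vartheta\in\Theta$. The same
argument works for several alternatives.

\section{The case of MLE}

Let $\hat V=V_{\hat g}$, where $\hat g=A(1)^{-1}h$. Adding a combination of the
components of $h$ to $f$ changes no drift, so we take $\int_0^1hf\dd s=0$. Put
$$
H(t)=\int_0^thf\dd s,\qquad C(t)=\int_t^1hh^\T\dd s .
$$
By \eqref{V} and \eqref{Bn}, $\Gamma=A^{-1}h$, $B=A^{-1}-A(1)^{-1}$ and
$n_{Rf}=-A^{-1}H$. Also $(ABA)^{-1}=A^{-1}+C^{-1}$. Therefore $\phi=\hat Vf$
satisfies
\begin{equation}\label{mle}
\phi=f+h^\T C^{-1}H,\qquad
\int_0^t\phi^2\dd s-\rho(t)=H^\T\big(A^{-1}+C^{-1}\big)H .
\end{equation}
The first formula is Khmaladze's transformation. It implies
\begin{equation}\label{CH}
\big(C^{-1}H\big)'=C^{-1}h\,\phi .
\end{equation}
Hence the direction which is mapped to $e_1$ is
$$
f^*(t)=e_1(t)-h(t)^\T\int_0^tC^{-1}h\,e_1\dd s .
$$
We need one more condition.

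\smallskip\noindent
${\cal R}_0.$ {\it The components of $h$ form a Chebyshev system: no nontrivial
linear combination of them has $d$ zeros in $[0,1]$.}
\smallskip

It holds, for example, if $S(\vartheta,x)=\sum_{i=1}^d\vartheta_ix^{i-1}$ on the
range of the trajectory.

\begin{theorem}\label{T4}
Assume ${\cal R}_0$. Let $\alpha\in(0,1)$, and let $f\ne0$ be orthogonal to the
components of $h$. Then $\hat g$ maximizes $\beta(V_gf)$ over $\G$ if and only if
$f$ is a multiple of $f^*$. For every other $f$ there is a regular MDE whose
kernel $g$ satisfies $\beta(V_gf)>\beta(\hat Vf)$.
\end{theorem}

\begin{pf}
If $f$ is a multiple of $f^*$, then $\hat Vf=\pm re_1$, which is optimal by Lemma
\ref{Lpow}(a). Suppose now that no regular MDE gives more power than $\hat g$. By
Theorem \ref{T1}, $\phi=\hat Vf$ then maximizes $\beta$ on ${\cal A}(f)$. We have
to show that $\phi=\pm re_1$.

\textbf{\textit{Step 1:}} We claim that $h(0)^\T C(s)^{-1}h(s)>0$ for $0<s<1$.
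Put $p(x)=h(x)^\T C(s)^{-1}h(s)$. Then $p(s)>0$, and $\int_s^1pq\dd x=q(s)$ for
every combination $q$ of the components of $h$.

If $p(0)\le0$, then $p$ has a zero in $[0,s)$. So $d\ge2$, and $p$ changes sign at
no more than $d-2$ points of $(s,1)$. Complete these points, by $s$ and by points
of $(0,s)$, to distinct points $x_1,\dots,x_{d-1}$. Put
$$
q(x)=\det\big[h(x),h(x_1),\dots,h(x_{d-1})\big].
$$
By ${\cal R}_0$, the determinant $\det[h(y_1),\dots,h(y_d)]$ has a fixed nonzero
sign for $y_1<\dots<y_d$. Thus $q$ changes sign exactly at the points $x_i$. The
product $pq$ then has constant sign on $[s,1]$ and finitely many zeros. This
contradicts $\int_s^1pq\dd x=q(s)=0$.

\textbf{\textit{Step 2:}} Since $|\phi|\in{\cal A}(f)$, Lemma \ref{Lpow}(b) shows
that $\phi$ has constant sign. Replacing $f$ by $-f$ if necessary, we take
$\phi\ge0$. Let $t_0<1$ be the largest $t$ such that $\phi=0$ a.e. on $[0,t]$. By
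\eqref{CH} and Step 1,
$$
h(0)^\T C(t)^{-1}H(t)=\int_0^th(0)^\T C(s)^{-1}h(s)\,\phi(s)\dd s>0,
\qquad t_0<t<1 .
$$
So $H(t)\ne0$, and by \eqref{mle} the inequality in \eqref{Af} is strict on
$(t_0,1)$.

\textbf{\textit{Step 3:}} Take $J=[t_1,t_2]\subset(t_0,1)$ with $\phi\1_J\ne0$.
Let $v$ be supported in $[0,t_0]\cup J$, orthogonal to $\phi$, and of norm
$\|\phi\1_J\|$. Put
$$
\phi_\tau=\phi+(\cos\tau-1)\,\phi\1_J+v\sin\tau .
$$
The difference $\int_0^t(\phi_\tau^2-\phi^2)\dd s$ is nonnegative for $t\le t_1$,
zero for $t\ge t_2$, and uniformly $O(\tau)$ on $J$. By Step 2,
$\phi_\tau\in{\cal A}(f)$ for small $|\tau|$. Lemma \ref{Lpow}(c) now gives
$\langle\Lambda\phi,v\rangle=0$, where $\Lambda=\Lambda_{\phi,\phi}$.

Hence $\Lambda\phi=\lambda\phi$ on $[0,t_0]\cup J$ for some $\lambda$, and
$\lambda$ does not change when $J$ is enlarged. So $\phi$ is an eigenfunction of
$\Lambda$. The eigenvalues of $\Lambda$ are simple and $\langle\phi,e_1\rangle>0$.
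Therefore $\phi=re_1$.
\end{pf}

The loss from using the MLE can be almost total. Let $S(\vartheta,x)=\vartheta$,
so that $h=1$. Fix $r>0$ and consider
$$
f_j(t)=r\,\frac{j+1}{j}\,\sqrt{2j+1}\;t^j,\qquad j=1,2,\dots
$$
Then $Rf_j=r\sqrt{2j+1}\,t^j$ and $\rho(t)=r^2t^{2j+1}$, so Theorem \ref{T3}(c)
applies. With its kernel $g_j$, the estimator $\int_0^1g_j\dd X$ gives the limit
power $\beta(re_1)$ against $f_j$. On the other hand $f_j\to0$ weakly, so
$\beta(\hat Vf_j)\to\alpha$. Since $\beta(re_1)\to1$ as $r\to\infty$, the
difference between the two powers comes arbitrarily close to $1-\alpha$. By Lemmas
\ref{Lmde} and \ref{Linn}, the same is true with minimum distance estimators.

\end{document}
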